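# Self-Learning Power Allocation in Femtocell Networks: The Exact Critical Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when priced, energy-efficient femtocell users can learn to choose among discrete power levels. Wang, Kwasinski and Han proposed a two-timescale logit rule for this game and stated that it converges almost surely, with no condition on its temperature. We show that this is false and find the exact range in which it holds. We allow any number of users and arbitrary, possibly non-reciprocal gains. Each interferer is received at no more than $g$ times the noise floor, and each nonzero power is at least $p_*$. With bandwidth $W$ and circuit power $p_a$, the critical temperature is $W\Theta(g)/(p_a+p_*)$. Here $\Theta$ is given by an explicit Poisson formula, equals $1$ for $g\le e-1$, and is asymptotic to $e^{-1}\log g$. At or above this temperature, learning converges for all networks and prices. Below it, with power-law learning rates, learning almost surely fails for some network and prices, and approximating a logit equilibrium is PPAD-hard. For on/off users and $g\le e-1$, we also characterize all smooth increasing response rules that always converge.

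## I. Introduction

Femtocells reuse the spectrum of a macrocell with little coordination. The Macrocell Base Station (MBS) can protect its own user by charging each Femtocell User (FU) for interference. The FUs must then find their responses to the prices from local measurements alone.

For discrete power levels, Wang, Kwasinski and Han [1] let each FU estimate the payoff of each level and move slowly toward a logit response. A temperature $\tau$ controls how sharp this response is. A small $\tau$ is desirable, since the FU then rarely uses a poor level. Theorem 4 of [1] asserts almost sure convergence and places no restriction on $\tau$. We ask how small $\tau$ can be.

### A. Related Work

Pricing in energy-efficient power control goes back to [2], and Stackelberg pricing for femtocells is studied in [3]. For continuous powers without prices, convergence of best responses is proved in [4].

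The rule in [1] is adapted from Leslie and Collins [5], and its fixed points are logit equilibria [6]. The proof in [1] appeals to the convergence theory for supermodular games [7], later completed in [8]. That theory does not apply, because the gain from switching a transmitter on strictly decreases with interference. Learning is known to fail in some abstract games, such as Jordan's three-player cycle [5], [9]. Our examples are rings of the same type, and use the classical instability of long negative-feedback loops [10].

At high temperature, uniqueness can be obtained by adding worst-case pairwise influences in the manner of Dobrushin [11]. Sharp spectral conditions for logit fixed points appear in [12]. With $K$ FUs, the pairwise argument asks for a temperature proportional to $(K-1)\log(1+g)$. It misses the fact that active interferers mask one another.

On the computational side, Nash equilibria of directed public goods games are PPAD-hard [13], and our reduction starts from Pure-Circuit [14]. We know of no earlier sharp temperature threshold for the game of [1].

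### B. Limits of Self-Learning under Pricing

We compute the exact effect of masking. The worst interference is a Poisson number of interferers, each of the largest allowed strength. This gives a critical temperature that depends on neither the number of FUs nor the number of power levels. Below it, we construct networks that defeat the rule of [1], and we prove that computing its fixed points by any other method is PPAD-hard. Finally, for on/off FUs and $g\le e-1$, we show that no convergent smooth response rule improves on the critical logit rule by more than a factor of two in worst-case payoff loss.

All thresholds are worst-case over gains and prices. The extremal networks have strong direct links and non-reciprocal cross gains, and the non-convergence results assume power-law learning rates.

## II. Problem Formulation

### A. Network Model

We use the model of [1]. The gain from transmitter $j$ to receiver $k$ is $h_{j,k}\ge0$, with $h_{k,k},h_{k,0}>0$, and index $0$ refers to the macrocell. The noise floor $\bar N_k=N_k+h_{0,k}p_0>0$ includes the macrocell user's signal. FU $k$ chooses $p_k$ from a finite menu that contains $0$ and has largest element $p_k^{\max}$. Put

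$$s_k=\frac{h_{k,k}}{\bar N_k},\qquad S_k=\sum_{j\ne k}\frac{h_{j,k}p_j}{\bar N_k},\qquad \gamma_k=\frac{s_kp_k}{1+S_k}.$$

At price $\lambda_k\ge0$, its payoff is

$$u_k=\psi_k(p_k,S_k)-\lambda_kh_{k,0}p_k,\qquad \psi_k=\frac{W\log(1+\gamma_k)}{p_k+p_a}.$$

Logarithms are natural. Fix $W,p_a,p_*>0$, and write

$$\tau_0=\frac{W}{p_a+p_*},\qquad g_{j,k}=\frac{h_{j,k}p_j^{\max}}{\bar N_k}.$$

**Definition 1.** The class $\mathcal N(g)$ consists of all networks, of any size, in which every nonzero power level is at least $p_*$ and $g_{j,k}\le g$ for all distinct FUs $j,k$.

We call $\{0,p_*\}$ the *on/off* menu.

### B. Learning Model

The logit response to payoff estimates $U$ is $\beta_k(U)(p)\propto\exp(U_k(p)/\tau)$. At time $t\ge1$, the FUs independently draw $p_k^t\sim\pi_k^{t-1}$ and update

$$\begin{aligned}
U_k^t(p)&=U_k^{t-1}(p)+\alpha_t\mathbf 1\{p_k^t=p\}\big(u_k(\mathbf p^t)-U_k^{t-1}(p)\big),\\
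\pi^t&=\pi^{t-1}+\epsilon_t\big(\beta(U^{t-1})-\pi^{t-1}\big).
\end{aligned}\tag{1}$$

This is the rule of [1, Sec. III-C], with its indicator read as the level actually played. The initial state is arbitrary.

As in [1], the rates $\alpha_t,\epsilon_t\in(0,1]$ have infinite sums and finite sums of squares, and $r_t=\epsilon_t/\alpha_t\to0$. *Power-law rates* are $\alpha_t=t^{-a}$ and $\epsilon_t=t^{-b}$ with $1/2<a<b\le1$.

**Definition 2.** Let $\bar U_k(\pi)(p)$ be the expected payoff of level $p$ against $\pi_{-k}$, and let $B(\pi)=\beta(\bar U(\pi))$. A *logit equilibrium* is a fixed point of $B$. An *$\varepsilon$-logit equilibrium* satisfies $\|B(\pi)-\pi\|_\infty\le\varepsilon$.

## III. Follower Game Analysis

### A. The Worst Interference

For a Poisson variable $X_\mu$ with mean $\mu$, define

$$\Theta(g)=\sup_{\mu>0}\ \mu\,\mathbb E\log\Big(1+\frac{g}{1+gX_\mu}\Big),\qquad \tau_c=\tau_0\Theta(g).\tag{2}$$

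The following inequality bounds the joint influence of all interferers on one FU.

**Lemma 1.** Let $Y_1,\dots,Y_d$ be independent random variables in $[0,g]$, with distribution functions $F_j$ and sum $S$. Then

$$\sum_{j=1}^d\int_0^\infty F_j(x)\big(1-F_j(x)\big)\,\mathbb E\frac1{1+x+S-Y_j}\,dx\le\Theta(g).\tag{3}$$

*Proof:* See Appendix A.

**Proposition 1.** We have $\Theta(g)=1$ for $0<g\le e-1$, and $\Theta(g)>1$ for $g\ge2$. For every $g>0$,

$$0\le\Theta(g)-e^{-1}\log(1+g)\le2\log2.$$

*Proof:* See Appendix B.

### B. Convergence at High Temperature

**Theorem 1.** Let $\tau\ge\tau_c$. For every network in $\mathcal N(g)$ and all prices, the logit equilibrium is unique, and $\pi^t$ converges to it almost surely. For fixed $\tau>\tau_c$, an $\varepsilon$-logit equilibrium can be computed in time polynomial in the input length and $1/\varepsilon$.

*Proof:* See Appendix C.

### C. Failure at Low Temperature

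The update of $\pi^t$ contains no direct noise, so Pemantle's theorem on unstable equilibria [15] does not apply as stated. We prove the version that we need. Derivatives are taken on the tangent space of the product of simplices.

**Lemma 2.** Let $B(\pi^*)=\pi^*$. Suppose that $DB(\pi^*)$ has an eigenvalue with real part above $1$ and none with real part equal to $1$. With power-law rates, $\Pr(\pi^t\to\pi^*)=0$.

*Proof:* See Appendix D.

**Theorem 2.** Prescribe any common menu with least nonzero level $p_*$ and largest level $p^{\max}$, and let

$$\tau<\tau_0\,\Theta(gp_*/p^{\max}).\tag{4}$$

There are a network in $\mathcal N(g)$ and prices for which the logit equilibrium is unique, yet $\pi^t$ almost surely has no limit. This holds for all power-law rates and initial states, and it persists under small changes of the gains and prices.

*Proof:* See Appendix E.

Taking the on/off menu in Theorem 2 matches Theorem 1. Together with Proposition 1, this gives our main result.

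**Corollary 1.** With power-law rates, (1) converges almost surely for all networks in $\mathcal N(g)$ and all prices if and only if $\tau\ge\tau_c$. If $g\le e-1$, the threshold is exactly

$$\tau_c=\frac{W}{p_a+p_*},$$

and this remains so for each prescribed common menu with least nonzero level $p_*$.

*Remark 1.* Making every cross link weaker does not lower the threshold once $g\le e-1$. Many weak interferers can replace a few strong ones.

The obstruction is not specific to (1).

**Theorem 3.** Fix rational $W,p_a,g,\tau$ and a rational common menu as in Theorem 2, satisfying (4). For some constant $\varepsilon>0$, finding an $\varepsilon$-logit equilibrium of a priced network in $\mathcal N(g)$ is PPAD-hard.

*Proof:* See Appendix F.

### D. Other Response Rules

Let all menus be on/off. Replace the logit response in (1) by the rule that transmits with probability $\Phi(z)$, where $z=U_k(p_*)-U_k(0)$. We assume that $\Phi$ is smooth, with $0<\Phi<1$ and $\Phi'>0$. At a fixed point with payoff gap $z$, an FU's *loss* against its best response is $z(1-\Phi(z))$ if $z\ge0$, and $|z|\Phi(z)$ otherwise.

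**Theorem 4.** Let $0<g\le e-1$, and use power-law rates. Learning with $\Phi$ converges almost surely for all on/off networks in $\mathcal N(g)$ and all prices if and only if

$$\tau_0\Phi'(z)\le\Phi(z)\quad\text{for all }z.\tag{5}$$

Every such rule has a limiting loss above $\tau_0/7$ in some priced network. The logit rule at $\tau=\tau_0$ always has a limiting loss below $2\tau_0/7$.

*Proof:* See Appendix G.

*Remark 2.* For a Gaussian distribution function, $\Phi'/\Phi$ is unbounded. Gaussian smoothing therefore fails in some network, however large its variance.

## IV. Examples

### A. Three Users at the Price of the MBS

Take three on/off FUs with $s_k=s$. FU $k$ hears only FU $k-1$ (mod 3), with $g_{k-1,k}=g$. Its efficiency when on is

$$\psi^+=\tau_0\log(1+sp_*)\quad\text{or}\quad\psi^-=\tau_0\log\Big(1+\frac{sp_*}{1+g}\Big),$$

according to whether its neighbor is off or on. The logit equilibrium is unique at all prices, since a composition of three decreasing maps has one fixed point.

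Algorithm 2 of [1] resets each price so that the FU's expected net payoff is zero. It leaves the prices unchanged only when every FU transmits with probability $1/2$, which means $\lambda_kh_{k,0}p_*=(\psi^++\psi^-)/2$. There, $DB$ has eigenvalues $-\kappa$ and $\kappa e^{\pm\mathrm i\pi/3}$, where $\kappa=(\psi^+-\psi^-)/(4\tau)$.

By Lemma 2 and Lemma 3 (Appendix C), learning with power-law rates almost surely fails at these prices whenever $\tau<(\psi^+-\psi^-)/8$. For $sp_*=99$ and $g=1/9$, this includes every $\tau\le0.013\,\tau_0$. Thus failure occurs with a 20 dB direct link and interference well below the noise floor.

### B. Small Total Interference

Suppose that $\sum_{j\ne k}g_{j,k}\le\bar g$ for every $k$. The left side of (3) is then at most $\bar g/4$, so Appendix C gives convergence for $\tau\ge\tau_0\bar g/4$. Appendix E with $d=1$ and $x_0=1/2$ gives failure for $\tau<\tau_0\log(1+\bar g)/4$. The two bounds are asymptotically equal as $\bar g\to0$.

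## V. Conclusion

We have found the exact temperature at which discrete self-learning is guaranteed to converge in priced femtocell networks with bounded cross links. It is set by Poisson interference and does not grow with the network. Below it, the rule of [1] can fail almost surely, and approximating its fixed points is PPAD-hard. We have not determined the threshold when the gains must be reciprocal or the prices must maximize revenue.

## Appendix A: Proof of Lemma 1

We use Laplace transforms, as is common in interference analysis [16]. Put

$$L_j(\omega)=\mathbb Ee^{-\omega Y_j}=\int_0^\infty F_j(x)\,\omega e^{-\omega x}dx,\qquad \Lambda(\omega)=\sum_j\big(1-L_j(\omega)\big).$$

Jensen's inequality gives $\int F_j(1-F_j)\,\omega e^{-\omega x}dx\le L_j(1-L_j)$. Since $1/(1+y)=\int_0^\infty e^{-\omega(1+y)}d\omega$, the left side of (3) is at most

$$\int_0^\infty\frac{e^{-\omega}}{\omega}\,\Lambda\prod_jL_j\,d\omega\le\int_0^\infty\frac{e^{-\omega}}{\omega}\,\Lambda e^{-\Lambda}\,d\omega.\tag{6}$$

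We may assume $\Lambda\not\equiv0$. For $0<y\le g$, the ratio $(1-e^{-\omega y})/(1-e^{-\omega g})$ is nondecreasing in $\omega$, because its logarithmic derivative is

$$\frac{y}{e^{\omega y}-1}-\frac{g}{e^{\omega g}-1}\ge0.$$

Hence $\Lambda/\Lambda_\mu$ is nondecreasing, where $\Lambda_\mu(\omega)=\mu(1-e^{-\omega g})$. There are two cases.

- If $\Lambda(\omega_0)=1$ for some $\omega_0$, choose $\mu$ with $\Lambda_\mu(\omega_0)=1$. Then $\Lambda\le\Lambda_\mu\le1$ before $\omega_0$, and $\Lambda\ge\Lambda_\mu\ge1$ after it.
- Otherwise choose $\mu=\Lambda(\infty)\le1$. Then $\Lambda\le\Lambda_\mu\le1$ everywhere.

The function $ye^{-y}$ increases up to $y=1$ and decreases afterwards. In both cases, therefore, $\Lambda e^{-\Lambda}\le\Lambda_\mu e^{-\Lambda_\mu}$ pointwise.

Finally, $e^{-\Lambda_\mu(\omega)}=\mathbb Ee^{-\omega gX_\mu}$. By Frullani's integral, (6) is at most

$$\mu\,\mathbb E\int_0^\infty\frac{e^{-\omega(1+gX_\mu)}-e^{-\omega(1+g+gX_\mu)}}{\omega}\,d\omega=\mu\,\mathbb E\log\Big(1+\frac g{1+gX_\mu}\Big)\le\Theta(g).\qquad\blacksquare$$

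## Appendix B: Proof of Proposition 1

We first show that

$$\log\frac{1+S}{1+S-y}\le\frac yS\qquad\text{for }0<y\le\min(S,e-1).\tag{7}$$

With $v=y/S\in(0,1]$, this is equivalent to $1/y\ge1/(1-e^{-v})-1/v$. The right side is the derivative of the convex function $\log\int_0^1e^{vx}dx$. It is therefore at most its value $1/(e-1)$ at $v=1$, which proves (7).

The identity $\mu\,\mathbb Ef(X_\mu+1)=\mathbb E[X_\mu f(X_\mu)]$ gives $\Theta(g)=\sup_\mu\mathbb E\theta_{X_\mu}$, where

$$\theta_0=0,\qquad \theta_n=n\log\frac{1+gn}{1+g(n-1)}.$$

Since $\theta_n\to1$, we have $\Theta\ge1$. For $g\le e-1$, (7) gives $\theta_n\le1$, so $\Theta=1$.

For $g\ge2$ and $n\ge1$, we have $\theta_n\ge n\log\frac{2n+1}{2n-1}\ge1+\frac1{12n^2}$. Thus, for large $\mu$,

$$\mathbb E\theta_{X_\mu}\ge1-e^{-\mu}+\frac{\Pr(1\le X_\mu\le2\mu)}{48\mu^2}>1.$$

The last claim follows from $\theta_1=\log(1+g)$, from $\max_\mu\Pr(X_\mu=1)=1/e$, and from $0\le\theta_n\le2\log2$ for $n\ge2$. $\blacksquare$

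## Appendix C: Proof of Theorem 1

Lemmas 2 and 3 use only that $\beta$ is smooth and takes fully mixed values. Constants $c,C>0$ may depend on the game, the rule and the initial state, and $\|\cdot\|_q$ is the $L^q$ norm.

**Lemma 3.** All entries of $\pi^t$, $t\ge1$, are at least some $c_0>0$. Moreover, $U^t=\bar U(\pi^t)+\nu_t+\eta_t$, where $\nu_t,\eta_t\to0$ almost surely. Almost surely, any limit of $\pi^t$ is a fixed point of $B$. With power-law rates, $\|\nu_t\|_4\le C\sqrt{\alpha_t}$ and $|\eta_t|\le Cr_t$.

*Proof:* The estimates are averages of bounded numbers. So $\beta(U^t)$, and hence $\pi^t$, is bounded below. With $P_t=\operatorname{diag}(\pi^t)$, write

$$U^t-U^{t-1}=\alpha_t\big[P_{t-1}(\bar U(\pi^{t-1})-U^{t-1})+\xi_t\big],$$

where $\xi_t$ is a bounded martingale difference. Set $\nu_1=0$ and

$$\nu_t=(I-\alpha_tP_{t-1})\nu_{t-1}+\alpha_t\xi_t.\tag{8}$$

The remainder $\eta_t=U^t-\bar U(\pi^t)-\nu_t$ satisfies

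$$\eta_t=(I-\alpha_tP_{t-1})\eta_{t-1}-\big[\bar U(\pi^t)-\bar U(\pi^{t-1})\big].\tag{9}$$

Thus $|\eta_t|\le(1-c_0\alpha_t)|\eta_{t-1}|+C\alpha_tr_t$, and $\eta_t\to0$. Also,

$$\mathbb E\big[|\nu_t|^2\mid\mathcal F_{t-1}\big]\le(1-c_0\alpha_t)|\nu_{t-1}|^2+C\alpha_t^2.$$

By the Robbins–Siegmund theorem [17], a nonnegative process obeying this inequality tends to zero almost surely, given $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

If $\pi^t\to\pi$, then $\beta(U^t)\to B(\pi)$. Since $\pi^t$ is a running average of these responses, $\pi=B(\pi)$.

For $a<1$, the recursion $x_t\le(1-ct^{-a})x_{t-1}+Ct^{-a-q}$ implies $x_t=O(t^{-q})$ by induction. Apply this to $|\eta_t|$, to $\mathbb E|\nu_t|^2$, and then to

$$\mathbb E|\nu_t|^4\le(1-c_0\alpha_t)\mathbb E|\nu_{t-1}|^4+C\alpha_t^2\,\mathbb E|\nu_{t-1}|^2+C\alpha_t^4.\qquad\blacksquare$$

**Contraction.** On fully mixed profiles we use Hilbert's metric

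$$d_H(\pi,\pi')=\max_k\operatorname{osc}(v_k),\qquad v_k=\log(\pi_k'/\pi_k),$$

where $\operatorname{osc}$ is the maximum minus the minimum. This metric is complete.

Let $\varrho=\max_ks_kp_k^{\max}/(1+s_kp_k^{\max})<1$. At every level,

$$0\le-\frac{\partial\psi_k}{\partial S}=\frac W{p+p_a}\cdot\frac{\gamma_k}{1+\gamma_k}\cdot\frac1{1+S}\le\frac{\varrho\tau_0}{1+S}.\tag{10}$$

Fix $k$ and two levels $p,p'$. The difference $\Delta(S)=\psi_k(p,S)-\psi_k(p',S)$ then satisfies $|\Delta'(S)|\le\varrho\tau_0/(1+S)$.

Join $\pi$ to $\pi'$ by the profiles proportional to $\pi_je^{\omega v_j}$, $0\le\omega\le1$. Put $Y_j=h_{j,k}p_j/\bar N_k$. Expanding $\Delta(S_k)$ around $S_k-Y_j$ and using independence, we obtain

$$\begin{aligned}
\frac{d}{d\omega}\mathbb E\Delta(S_k)&=\sum_{j\ne k}\operatorname{Cov}\big(v_j(p_j),\Delta(S_k)\big)\\
&=\sum_{j\ne k}\int_0^\infty\operatorname{Cov}\big(v_j(p_j),\mathbf 1\{Y_j>x\}\big)\,\mathbb E\Delta'(x+S_k-Y_j)\,dx.
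\end{aligned}$$

The last covariance is at most $\operatorname{osc}(v_j)F_j(x)(1-F_j(x))$ in absolute value. Lemma 1 bounds the derivative by $\varrho\tau_c\,d_H(\pi,\pi')$. Prices cancel when the two profiles are compared, so

$$d_H(B(\pi),B(\pi'))\le\kappa\,d_H(\pi,\pi'),\qquad \kappa=\varrho\tau_c/\tau<1.$$

Hence $B$ has a unique fixed point $\pi^*$.

**Convergence.** Let $R=\limsup d_H(\pi^t,\pi^*)$, which is finite by Lemma 3. For any $\delta>0$, the same lemma shows that $\beta(U^t)$ eventually lies in the ball of radius $\kappa R+\delta$ around $\pi^*$. This ball is defined by linear inequalities, so it is convex. The running average $\pi^t$ therefore approaches it, and $R\le\kappa R+\delta$. Thus $R=0$.

**Computation.** Iterate $U\mapsto\bar U(\beta(U))$ from $U=0$. Each expectation can be found within $O(\varepsilon)$ in polynomial time. To do so, round each term of $S_k\le Kg$ to a multiple of $\varepsilon/K$, convolve the distributions to polynomial precision, and use (10).

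Each step multiplies the distance to $\pi^*$ by at most $\tau_c/\tau$ and adds $O(\varepsilon)$. The initial distance is at most exponential in the input length, so polynomially many steps suffice. $\blacksquare$

## Appendix D: Proof of Lemma 2

We transfer the noise to the slow variable by a correction of the kind used in [18]. We then compare two copies of the process, summing backward in the unstable directions as in [19]. Write $J=DB(\pi^*)$ and $H=J-I$.

**Step 1: Transferring the noise.** Set

$$Q_t=D\beta(\bar U(\pi^t))P_t^{-1},\qquad y_t=\pi^t+r_{t+1}Q_t\nu_t,\qquad \zeta_t=Q_{t-1}\xi_t.$$

We have $|r_{t+1}Q_t-r_tQ_{t-1}|\le Cr_t\epsilon_t$, because $1/t\le\epsilon_t$. By (8) and Taylor's formula, the terms linear in $\nu_{t-1}$ cancel, leaving

$$y_t-y_{t-1}=\epsilon_t\big[\beta(\bar U(\pi^{t-1})+\eta_{t-1})-\pi^{t-1}+\zeta_t+\rho_t\big].\tag{11}$$

Here $|\rho_t|\le C(|\nu_{t-1}|^2+r_t|\nu_{t-1}|+r_t|\nu_t|)$. By Lemma 3 and $b/2<a<b$,

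$$\|\rho_t\|_2+\|y_t-\pi^t\|_2\le C(\alpha_t+r_t\sqrt{\alpha_t})=o(\sqrt{\epsilon_t}).\tag{12}$$

**Step 2: Two copies.** Fix a small $\delta>0$ and a large $n$. Below, $c$ and $C$ depend on neither, and $o(\cdot)$ refers to $n\to\infty$.

Let a second copy, marked by a tilde, agree with the first through time $n$ and use independent randomness afterwards. Let $\Gamma$ be the event that both strategy sequences converge to $\pi^*$ and stay within $\delta$ of it from time $n$ onward. Write

$$\|V\|_\Gamma=\|V\mathbf 1_\Gamma\|_2,\qquad D_t=y_t-\tilde y_t,\qquad \mathcal D=\sup_{t\ge n}\|D_t\|_\Gamma,\qquad \mathcal E=\sup_{t\ge n}\|\eta_t-\tilde\eta_t\|_\Gamma.$$

Both suprema are finite. The bracket in (9) is a $C\epsilon_t$-Lipschitz function of $(\pi^{t-1},U^{t-1})$, and $\alpha_t|\tilde\eta_{t-1}|\le C\epsilon_t$. Therefore

$$|\eta_t-\tilde\eta_t|\le(1-c_0\alpha_t)|\eta_{t-1}-\tilde\eta_{t-1}|+C\epsilon_t\big(|\pi^{t-1}-\tilde\pi^{t-1}|+|U^{t-1}-\tilde U^{t-1}|\big).$$

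Since $\epsilon_t\le r_n\alpha_t$ for $t>n$, this gives $\mathcal E\le Cr_n(\mathcal D+\mathcal E+\sqrt{\alpha_n})$. Hence $\mathcal E\le Cr_n\mathcal D+o(\sqrt{\epsilon_n})$.

Subtracting the two versions of (11) and using (12), we get

$$D_t=(I+\epsilon_tH)D_{t-1}+\epsilon_t(\zeta_t-\tilde\zeta_t+R_t),\qquad D_n=0,$$

where

$$\mathcal R:=\sup_{t>n}\|R_t\|_\Gamma\le C(\delta+r_n)\mathcal D+o(\sqrt{\epsilon_n}).\tag{13}$$

**Step 3: An upper bound.** Let $\Pi^-$ and $\Pi^+$ be the stable and unstable spectral projections of $H$. Solve the stable part forward. Solve the unstable part backward, which is valid because $D_t$ is bounded in $L^2$. We obtain

$$D_t=\sum_{i>n}\epsilon_iG_{t,i}(\zeta_i-\tilde\zeta_i+R_i),\qquad
G_{t,i}=\begin{cases}\prod_{j=i+1}^t(I+\epsilon_jH)\,\Pi^-,&i\le t,\\[2pt]-\prod_{j=t+1}^i(I+\epsilon_jH)^{-1}\Pi^+,&i>t.\end{cases}$$

In suitable norms, each factor contracts its subspace by $1-c\epsilon_j$. Thus $|G_{t,i}|\le C$ and $\sum_i\epsilon_i|G_{t,i}|\le C$. By Burkholder's inequality, the martingale part has $L^4$ norm at most $C\sqrt{\epsilon_n}$.

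It follows that $\mathcal D\le C\sqrt{\epsilon_n}+C\mathcal R$. For small $\delta$ and large $n$, (13) now gives $\mathcal D\le C\sqrt{\epsilon_n}$ and $\mathcal R\le(C\delta+o(1))\sqrt{\epsilon_n}$.

Taking $t=n$, we see that $Z=\sum_{i>n}\epsilon_iG_{n,i}(\zeta_i-\tilde\zeta_i)$ satisfies

$$\|Z\|_\Gamma\le(C\delta+o(1))\sqrt{\epsilon_n},\qquad \|Z\|_4\le C\sqrt{\epsilon_n}.\tag{14}$$

**Step 4: The noise is not degenerate.** Let $\ell H=\sigma\ell$, with $\ell\ne0$ and $\operatorname{Re}\sigma>0$. The conditional second moment $V(\pi,U)$ of $\ell\zeta_t$ is continuous in the preceding state.

At the state $(\pi^*,\bar U(\pi^*))$, we have

$$\xi_k(p)=\mathbf 1\{p_k=p\}\big(u_k(\mathbf p)-\bar U_k(\pi^*)(p)\big).$$

For a tangent vector $x$, put $\chi=\sum_jx_j(p_j)/\pi_j^*(p_j)$. Direct summation gives $\mathbb E[\xi\chi]=\operatorname{diag}(\pi^*)D\bar U(\pi^*)x$. Hence $\mathbb E[\ell\zeta\,\chi]=\ell Jx=(1+\sigma)\ell x$, which is nonzero for some $x$. So $V^*:=V(\pi^*,\bar U(\pi^*))>0$.

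**Step 5: A lower bound.** Let $E=\{\pi^t\to\pi^*\}$, $q=\Pr(E)$ and $A_n=\{\Pr(E\mid\mathcal F_n)>1/2\}$. Lévy's zero-one law gives $\Pr(A_n\triangle E)\to0$. Since the two copies have the same law, also $\Pr(A_n\triangle\Gamma)\to0$.

The two noise increments are conditionally independent and centered. Orthogonality of martingale differences gives

$$\mathbb E\big[|\ell Z|^2\mathbf 1_{A_n}\big]\ge\sum_{i>n}\epsilon_i^2\prod_{j=n+1}^i|1+\epsilon_j\sigma|^{-2}\ \mathbb E\big[V(\pi^{i-1},U^{i-1})\mathbf 1_{A_n}\big].$$

By Lemma 3 and bounded convergence, the last expectation is at least $qV^*-o(1)$, uniformly in $i>n$. For $n<i\le n+1/\epsilon_n$, we have $\epsilon_i\ge\epsilon_n/2$, and the product is at least $e^{-2|\sigma|}$. Thus

$$\mathbb E[|Z|^2\mathbf 1_{A_n}]\ge(cq-o(1))\epsilon_n.$$

By (14) and the Cauchy–Schwarz inequality, the same expectation is at most $(C\delta^2+o(1))\epsilon_n$. Letting $n\to\infty$ and then $\delta\to0$ gives $q=0$. $\blacksquare$

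## Appendix E: Proof of Theorem 2

**A limiting game.** Choose weights $w_{j,k}=h_{j,k}p_*/\bar N_k$ and biases $c_k$. Give every FU the same $s_k=s$, and set

$$\lambda_kh_{k,0}p_*=\tau_0\log(sp_*)-c_k.$$

These prices are positive for large $s$. As $s\to\infty$,

$$u_k(0,\cdot)=0,\qquad u_k(p_*,\cdot)\to c_k-\tau_0\log(1+S_k).$$

For $p>p_*$, the payoff tends to $-\infty$, because the coefficient of $\log s$ is $W/(p+p_a)-\tau_0p/p_*<0$. Its variation over the opponents' actions stays bounded by (10).

Hence $B$ converges in $C^1$ to a map $B_\infty$ supported on $\{0,p_*\}$. Under $B_\infty$, FU $k$ transmits with probability $\Phi(z_k)$, where

$$z_k=c_k-\tau_0\mathbb E\log(1+S_k),\qquad \Phi(z)=\frac1{1+e^{-z/\tau}}.\tag{15}$$

**The ring.** Arrange an odd number $m\ge3$ of layers in a cycle, with $d$ FUs in each. Every FU hears all FUs of the preceding layer with weight $w=gp_*/p^{\max}$, and hears no others. Put $f(x)=\mathbb E\log(1+w\operatorname{Bin}(d,x))$, so that

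$$f'(x)=d\,\mathbb E\log\Big(1+\frac w{1+w\operatorname{Bin}(d-1,x)}\Big).\tag{16}$$

For $x_0=\Phi(z_0)$, use the common bias $z_0+\tau_0f(x_0)$. A layer with common gap $z$ then gives the next layer the gap

$$\phi(z)=z_0+\tau_0f(x_0)-\tau_0f(\Phi(z)).$$

This map is bounded and strictly decreasing. It fixes $z_0$, and

$$-\phi'(z_0)=\kappa:=\tau_0\Phi'(z_0)f'(x_0).\tag{17}$$

For the logit rule, $\Phi'(z_0)=x_0(1-x_0)/\tau$. Take $x_0=\mu/d$ and let $d\to\infty$. By the Poisson limit of the binomial law,

$$\kappa\to\frac{\tau_0}{\tau}\,\mu\,\mathbb E\log\Big(1+\frac w{1+wX_\mu}\Big).$$

By (4), we can fix $\mu$ and $d$ with $\kappa>1$. We then fix $m$ with $\kappa\cos(\pi/m)>1$.

At a fixed point of $B_\infty$, all FUs in a layer have the same gap, and this gap is fixed by $\phi^m$. Since $\phi^m$ is decreasing, the fixed point is unique and has gap $z_0$ everywhere.

The image of $DB_\infty$ lies in the space of on/off perturbations that are constant on each layer. On that space it acts as $-\kappa$ times a cyclic shift. Its nonzero eigenvalues are therefore $-\kappa e^{2\pi\mathrm il/m}$, with largest real part $\kappa\cos(\pi/m)>1$. As $\kappa$ is continuous and strictly increasing in $w$, we can lower $w$ slightly so that this inequality persists and no real part equals $1$.

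**Finite gains.** Suppose that $B$ is sufficiently close to $B_\infty$ in $C^1$. It has a fixed point by Brouwer's theorem, and all its fixed points lie near that of $B_\infty$ by compactness. There, the derivative of $\pi-B(\pi)$ is close to a fixed invertible matrix, so this map is injective on a small convex neighborhood.

Thus $B$ has exactly one fixed point, and it satisfies the hypothesis of Lemma 2. This covers all large $s$, together with small changes of the gains and prices. Lemmas 2 and 3 show that $\pi^t$ almost surely has no limit. $\blacksquare$

## Appendix F: Proof of Theorem 3

A Pure-Circuit instance is a set of nodes, each the output of exactly one gate, with distinct nodes within each gate. A solution assigns values in $\{0,1,\bot\}$ subject to two rules.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

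Finding a solution is PPAD-complete [14, Theorem 2.1].

**Amplification.** We first work in the limiting game (15), with the map $\phi$ from Appendix E. The map $\Psi=\phi\circ\phi$ is bounded and increasing, and $\Psi'(z_0)=\kappa^2>1$. Let $z^-<z_0<z^+$ be its nearest other fixed points.

The interval $[z^-,z^+]$ is invariant. The iterates of $\Psi$ converge to $z^+$ uniformly on compact subsets of $(z_0,z^+]$, and likewise to $z^-$ on the other side. Put $x^\pm=\Phi(z^\pm)$, and give FU $j$ the value

$$v_j=\frac{\pi_j(p_*)-x^-}{x^+-x^-}.$$

**A threshold gadget.** Take one or two input FUs and a threshold $\vartheta\in\{1/3,1/2,2/3\}$. Let a layer of $d$ FUs hear each input with a small weight $\delta<w$. Since $\log(1+S)=S+O(S^2)$, a suitable bias gives this layer the gap

$$z_0-\delta'\Big(\sum_jv_j-\vartheta\Big)+O(\delta^2),\qquad \delta'=\delta\tau_0(x^+-x^-).$$

Fix $\delta$ small enough that the gap always lies in $(z^-,z^+)$, and that the error term is below $\delta'/40$. Append a large, fixed, even number of layers as in Appendix E. The output is one FU of the last layer.

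The output value lies in $[0,1]$. It exceeds $0.99$ when $\sum v_j\le\vartheta-0.05$, and it is below $0.01$ when $\sum v_j\ge\vartheta+0.05$.

There are finitely many gadget types, each acyclic and of fixed size. By uniform continuity, we can fix a large $s$, rational approximations of the gains and prices, and a small $\varepsilon$, all independent of the circuit. In every $\varepsilon$-logit equilibrium of the resulting network, each output then lies in $[-0.1,1.1]$, and the two implications hold with bounds $0.9$ and $0.1$.

**The gates.** Decode $v\ge0.9$ as $1$, $v\le0.1$ as $0$, and all other values as $\bot$.

A two-input gadget with $\vartheta=1/2$ implements NOR. Two zeros have sum at most $0.2$, while a one and any other input have sum at least $0.8$.

For PURIFY, send the input to gadgets with thresholds $1/3$ and $2/3$, and follow each with a one-input gadget of threshold $1/2$. Inputs $0$ and $1$ are copied. Every input is at least $1/6$ away from one of the two thresholds, so at least one output is $0$ or $1$.

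Represent each node by the output FU of its gadget. The network has size linear in the circuit and lies in $\mathcal N(g)$. Each of its $\varepsilon$-logit equilibria decodes to a solution. $\blacksquare$

## Appendix G: Proof of Theorem 4

**Necessity.** Suppose that $\tau_0\Phi'(z_0)>\Phi(z_0)=x_0$. Use the ring of Appendix E with this $\Phi$ and $w=g$. By (16) and Jensen's inequality,

$$f'(x_0)\ge d\log\Big(1+\frac w{1+w(d-1)x_0}\Big)\longrightarrow\frac1{x_0}\qquad(d\to\infty).$$

Hence $\kappa>1$ in (17) for large $d$. The rest of Appendix E applies unchanged, and learning almost surely fails.

**Sufficiency.** Let $x_j$ be the probability that FU $j$ transmits, and let $B_k(x)$ be the response probability of FU $k$. By (5), (10) and (7),

$$\sum_{j\ne k}\Big|\frac{\partial\log B_k}{\partial\log x_j}\Big|\le\varrho\,\mathbb E\sum_{j\ne k:\ p_j=p_*}\log\frac{1+S_k}{1+S_k-g_{j,k}}\le\varrho<1.$$

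Thus $B$ is a contraction of $(0,1]^K$ in the metric $\max_k|\log(x_k/x_k')|$. Its balls are convex, so the convergence argument of Appendix C applies.

**Loss.** Any gap $z$ is realized by an isolated FU with a suitable gain and price. Condition (5) says that $e^{-z/\tau_0}\Phi(z)$ is nonincreasing.

- If $\Phi(0)\ge2/5$, the loss at $z=-\tau_0$ is at least $2\tau_0/(5e)>\tau_0/7$.
- Otherwise, the loss at $z=\tau_0/2$ is at least $(1-2\sqrt e/5)\tau_0/2>\tau_0/7$.

The logit rule at $\tau_0$ has loss at most $\tau_0\max_{y\ge0}y/(1+e^y)<2\tau_0/7$. $\blacksquare$
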